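# Curvature, Not Dimension: Correcting Accurate Analytic Free-form Flows without Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-form flows are trained without Jacobian determinants. Reweighting their samples to a Boltzmann distribution brings the determinant back, at $D$ network passes per sample in dimension $D$. We show that this cost can be avoided for smooth, accurate flows. We assume that the decoder and the energy are analytic with derivative bounds polynomial in $D$, that the encoder inverts the decoder's Jacobian up to error $1/2$, and that the log importance weight has a bounded Lipschitz constant in latent space. Then $\Lambda^2\,\mathrm{polylog}(D\Lambda/\varepsilon)$ passes produce a sample within total variation $\varepsilon$ of the target. Here $\Lambda$ bounds the decoder's curvature and the growth rate of higher derivatives. It is independent of dimension and width for regular few-body energies and networks of bounded depth and spectral norms with standard analytic activations. For black-box algorithms of finite precision, we show that $\min\{\Lambda^2,D\}$ passes are necessary up to logarithmic factors. We also show that estimating one ratio of importance weights needs nearly $D$ passes even when $\Lambda$ is constant. In this regime, sampling is exponentially cheaper than weighting.

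## 1 INTRODUCTION

A Boltzmann generator proposes configurations with a normalizing flow and removes the flow's error by importance weights (Noé et al., 2019). The weights contain a Jacobian determinant, which is a main reason for using architectures that make determinants cheap.

Draxler et al. (2024) removed this restriction from training. Their free-form flow (FFF) estimates the gradient of the log-determinant from one random probe and a learned inverse. The weights, however, need the value of the log-determinant. On their 55-particle benchmark, a sample takes 2.1 ms without its density and 311 ms with it.

We ask whether the gradient estimate is also enough to correct the samples. There are two obstacles. First, the noise of the estimate typically has norm $\sqrt D$, while the signal has norm $O(1)$ for an accurate flow. Second, standard integrators need step sizes that shrink polynomially with $D$.

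We overcome both by analyzing dynamics in which the probe moves together with the sample. The probe noise then affects mixing only through its variance in the worst single direction. The trajectories also turn out to be smooth on a time scale that depends only polylogarithmically on $D$.

Our contributions are the following:

- For analytic flows and energies with an approximate inverse and Lipschitz log-weights, we sample the target in $\Lambda^2$ passes up to polylogarithmic factors, without estimating any determinant (Theorem 4.4).
- We bound $\Lambda$ independently of dimension and width for dense networks of bounded depth and spectral norms, given regular activations and energies (Proposition 4.1).
- In a finite-precision black-box model, we prove that $\min\{\Lambda^2,D\}$ is the worst-case cost of sampling up to logarithmic factors. Weight ratios cost nearly $D$ passes already for constant $\Lambda$ (Theorem 4.5).

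## 2 RELATED WORK

The gradient estimator of FFF combines the trace estimator of Hutchinson (1989) with a learned inverse, following Caterini et al. (2021) and Sorrenson et al. (2024). Peng and Gao (2024, 2026) avoid full Jacobians in Boltzmann generators through random perturbations and unbiased Jacobian estimates. We know of no earlier polylogarithmic guarantee for correcting a flow with an unstructured Jacobian.

The dynamics we use are classical. They are Hamiltonian Monte Carlo (HMC; Duane et al., 1987) with a pseudofermion field (Weingarten and Petcher, 1981), run in the latent space of a flow (Lüscher, 2010; Hoffman et al., 2019) for random durations (Bou-Rabee and Sanz-Serna, 2017). Our contribution is the bound on their cost and its optimality. The test function in our mixing proof comes from hypocoercivity (Dolbeault et al., 2015).

High-order integrators are known to reduce the dimension dependence of HMC (Creutz and Gocksch, 1989). The closest rigorous result is by Lee et al. (2018). They obtain polylogarithmic dependence for strongly log-concave targets built from ridge functions with incoherent directions. We need no log-concavity, ridge structure or incoherence, and the gradient of our latent target is not cheaply available. Norms of flattened derivative tensors also appear in the HMC analysis of Chen and Gatmiry (2023).

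Our lower bounds use Gaussian conditioning, as is standard for matrix-vector queries (Braverman et al., 2020). See Meyer et al. (2021) and Dereziński et al. (2026) for bounds on trace estimation. We embed such a problem in a flow that meets all our assumptions, and allow queries to its inverse and to the energy.

## 3 METHOD

### 3.1 Free-form Flows as Boltzmann Generators

The target is $q(x)\propto e^{-U(x)}$ on $\mathbb R^D$. We are given an encoder $f$ and a decoder $g$, and write $\gamma$ for the standard normal distribution and $J=J_g$. If $g$ is a diffeomorphism, then $g(z)\sim q$ exactly when $z$ has law

$$\pi(z)\propto\gamma(z)e^{\ell(z)},\qquad \ell(z)=\tfrac12|z|^2-U(g(z))+\log|\det J(z)|. \tag{1}$$

We call $\ell$ the log-weight. It is constant for a perfect flow.

A **pass** is one of the following operations:

- an evaluation of $f$, $g$, $U$ or $\nabla U$;
- a product of $J_f$, $J_g$ or their transposes with a vector;
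- a contraction of $\nabla^2g$ with two vectors.

By automatic differentiation, each costs a constant number of function evaluations. Assembling $J$ takes $D$ passes.

### 3.2 Gradient Trick with a Moving Probe

**Gradient in latent space.** Define the curvature tensor $A$ by

$$A_i(z)=J(z)^{-1}\partial_iJ(z),\qquad A[u]=\sum_iu_iA_i .$$

Jacobi's formula gives $\partial_i\log|\det J|=\operatorname{tr}A_i=\mathbb E_{v\sim\gamma}[v^TA_iv]$. This is the FFF estimator, applied to the decoder and differentiated with respect to its input.

**Moving the probe.** Add a momentum $\rho$ and write $y=(z,\rho,v)$. We follow the equation $\dot y=X(y)$ given by

$$\dot z=\rho,\qquad \dot\rho_i=-\partial_i(U\circ g)(z)+v^TA_iv,\qquad \dot v=-A[\rho]v. \tag{2}$$

The last equation keeps $J(z)v$ constant. This vector is the pseudofermion field.

**Use of the learned inverse.** With $E=I-J_f(g(z))J(z)$, we have

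$$\sum_{j<k}E^jJ_f(g(z))=(I-E^k)J^{-1}. \tag{3}$$

If $\|E\|\le1/2$, then $O(k)$ passes evaluate $X$ with an error proportional to $2^{-k}$, whatever the condition number of $J$.

### 3.3 The Sampler

> **Algorithm 1.** Draw $z\sim\gamma$ and repeat the following $n$ times.
>
> 1. Draw independent $\rho,v,\xi\sim\gamma$ and an exponential time $\tau$ of rate $\Lambda$.
> 2. If $\tau\le S$, integrate (2) from $(z,\rho,v)$ for time $\tau$ and replace $z$ by the final position.
> 3. Replace $z$ by $z+\eta\xi$.
>
> Return $g(z)$.

The integrator is an explicit multistep method of polylogarithmic order. Appendix A.4 specifies it, together with $n$, $S$ and the small noise level $\eta$. Step 3 converts numerical error into total variation error.

## 4 THEORY

We first state the assumptions and verify them for networks. We then bound the mixing time and the time derivatives of (2), which together give the main result. The lower bounds come last. All proofs are in Appendix A.

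### 4.1 Assumptions

We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_F$ for the Frobenius norm. Splitting the indices of a tensor into two nonempty groups turns it into a matrix, called a flattening. The **flat norm** $\|\cdot\|_\flat$ is the largest operator norm of a flattening. For a diagonal tensor, it is the largest absolute entry.

Fix $\Lambda,K\ge1$ and $B\ge0$. We assume the following for all $z$.

- **(A1) Approximate inverse.** The decoder is onto, and $\|I-J_f(g(z))J(z)\|\le1/2$.
- **(A2) Curvature.** $\|A\|_\flat\le\Lambda$ and $\|\nabla A\|_\flat\le\Lambda^2$.
- **(A3) Analyticity.** For all $j\ge0$,
$$\|\nabla^jA\|_F+\|\nabla^{j+1}(U\circ g)\|_F\le K(1+|z|)\Lambda^jj!.$$
- **(A4) Accuracy.** $|\nabla\ell|\le B$.

By (A1), $f\circ g$ is injective and $J$ is invertible, so $g$ is a diffeomorphism. The constant $K$ enters our bounds only through $\log K$, so it may be any polynomial in $D$. With constant $B$, (A4) describes flows for which ordinary reweighting has a constant relative effective sample size.

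The tensor $A$ is unchanged by invertible affine maps of data space, and it can be bounded when the condition number of $J$ is not. For example, $g(z)_i=\sinh(z_i)$ satisfies (A2) with constant $\Lambda$.

**Proposition 4.1.** *Fix $c\ge1$. Let $g$ be a composition of at most $c$ layers of arbitrary widths. Each layer is either affine with spectral norm at most $c$, or applies to each coordinate a function with $|\sigma^{(j)}|\le c^jj!$ for all $j\ge1$. Assume (A1), $\|J_f\|\le c$, and*
$$\|\nabla^jU(x)\|_F\le K_0(1+|x|)c^jj!\qquad(j\ge1).$$
*Then (A2) and (A3) hold with $\Lambda$ depending only on $c$, and $K=O_c\big(\sqrt D+K_0(1+|g(0)|)\big)$.*

The admissible activations include tanh, softplus, SiLU and GELU. They also include the identity, which provides skip connections. A sum of polynomially many few-body energies, each obeying derivative bounds of the stated form, has polynomial $K_0$.

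### 4.2 Mixing

Let $C_P\ge1$ bound the Poincaré constant of $\pi$, so that $\operatorname{Var}_\pi\varphi\le C_P\,\mathbb E_\pi|\nabla\varphi|^2$. Under (A4), $\pi$ is the image of $\gamma$ under an $e^{B^2/2+2B}$-Lipschitz map (Brigati and Pedrotti, 2024). We therefore always take $C_P\le e^{B^2+4B}$.

Let $P$ be the ideal kernel on $z$. It draws $\rho,v,\tau$ as in Algorithm 1 and follows (2) exactly for time $\tau$.

**Theorem 4.2.** *Under (A1)–(A4), the flow of (2) exists for all times and preserves $\mu=\pi\otimes\gamma\otimes\gamma$. The kernel $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$, with spectral gap at least*
$$\frac1{5+C_P(3\Lambda^2+4B^2)}.$$

A single probe thus gives a mixing rate with no explicit dependence on $D$.

### 4.3 Regularity in Time

For $\varepsilon\in(0,1)$, put
$$\lambda=2+B^2+\log(DK\Lambda/\varepsilon).$$
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

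**Theorem 4.3.** *Assume (A1)–(A4), and let $y(0)\sim\mu$. For every integer $k\ge\lambda$ and every time $t$,*
$$\mathbb E\,|y^{(k+1)}(t)|\le e^{C\lambda}(C\Lambda k^4)^k.$$

A direct estimate loses a power of $D$ with every derivative. Here that loss occurs only once. The reason is that the only terms in the generator that contract all three indices of $A$ with derivatives cancel each other.

### 4.4 Cost of Sampling

The next theorem is our main result.

**Theorem 4.4.** *Assume (A1)–(A4). With parameters depending only on $D,\Lambda,K,B,C_P,\varepsilon$, Algorithm 1 returns a sample within total variation $\varepsilon$ of $q$. It uses at most*
$$C_P\,\Lambda^2\,\lambda^{C}$$
*passes, and $D\lambda^C$ further real arithmetic operations per pass.*

For fixed $B$ and polynomial $K$, the cost is $\Lambda^2\,\mathrm{polylog}(D\Lambda/\varepsilon)$. In the setting of Proposition 4.1 with fixed $c$, it becomes $\mathrm{polylog}(D/\varepsilon)$. We have not optimized the exponent $C$, and our proof makes it large.

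### 4.5 Lower Bounds

A **$\kappa$-bit black-box algorithm** accesses $f,g,U$ only through passes with arguments of norm at most $2^\kappa$. It must tolerate an error of norm $2^{-\kappa}$ in each answer. It may be randomized and adaptive, and its other computation is unrestricted.

**Theorem 4.5.** *There are absolute constants $C_0,c_0,\varepsilon_0>0$ with the following property. Let $D\ge C_0$ and $\kappa\ge\log D$, and consider instances satisfying (A1)–(A4) with $B=C_0$ and $K=C_0D$.*

1. *Let $\Lambda\ge C_0$. A $\kappa$-bit black-box algorithm that samples $\pi$ (or $q$) within total variation $\varepsilon_0$ on every instance needs at least $c_0\min\{\Lambda^2,D\}/\kappa^2$ passes in the worst case.*
2. *Let $\Lambda=C_0$, and give the algorithm independent $z,z'\sim\gamma$. If it estimates $\ell(z)-\ell(z')$ within $\varepsilon_0$ with probability at least $2/3$ on every instance, it needs at least $c_0D/\kappa^2$ passes in the worst case.*

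*Both statements hold even when $f=g^{-1}$.*

Our sampler needs $X$ only to accuracy $\exp(-\lambda^{O(1)})$. Polylogarithmic $\kappa$ therefore suffices for sampling $\pi$ when $f,g,U$ and their first two derivatives are polynomially bounded, as in the hard instances.

For constant $B$ and $\varepsilon$, importance resampling with full Jacobians takes $O(D)$ passes (Agapiou et al., 2017). Hence $\min\{\Lambda^2,D\}$ is the worst-case cost up to logarithmic factors. Part 2 shows that a method based on accurate weight ratios cannot attain it at low curvature.

## 5 CONCLUSION

For accurate analytic flows, the gradient trick suffices for sampling as well as for training. The cost of correction is governed by curvature, and it can be exponentially smaller than the cost of one weight ratio.

The result is asymptotic, and we report no experiments. Its assumptions are global. They exclude ReLU decoders and singular potentials such as Lennard-Jones, and Proposition 4.1 does not cover attention or $E(n)$-equivariant graph networks. We also expect deep energy barriers to produce large $\Lambda$. Once $\Lambda^2$ exceeds $D$, full Jacobians are optimal in the black-box worst case, up to logarithmic factors.

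## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. Stuart (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*.
- D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- N. Bou-Rabee, J. M. Sanz-Serna (2017). Randomized Hamiltonian Monte Carlo. *Ann. Appl. Probab.*
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- G. Brigati, F. Pedrotti (2024). Heat flow, log-concavity, and Lipschitz transport maps. arXiv preprint.
- A. Caterini, G. Loaiza-Ganem, G. Pleiss, J. Cunningham (2021). Rectangular flows for manifold learning. *NeurIPS*.
- Y. Chen, K. Gatmiry (2023). When does Metropolized Hamiltonian Monte Carlo provably outperform Metropolis-adjusted Langevin algorithm? arXiv preprint.
- M. Creutz, A. Gocksch (1989). Higher-order hybrid Monte Carlo algorithms. *Phys. Rev. Lett.*
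- M. Dereziński, E. Epperly, R. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- J. Dolbeault, C. Mouhot, C. Schmeiser (2015). Hypocoercivity for linear kinetic equations conserving mass. *Trans. AMS*.
- F. Draxler, P. Sorrenson, L. Zimmermann, A. Rousselot, U. Köthe (2024). Free-form flows: make any architecture a normalizing flow. *AISTATS*.
- S. Duane, A. Kennedy, B. Pendleton, D. Roweth (1987). Hybrid Monte Carlo. *Phys. Lett. B*.
- H. Ehlich, K. Zeller (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.*
- M. Hoffman et al. (2019). NeuTra-lizing bad geometry in Hamiltonian Monte Carlo using neural transport. arXiv preprint.
- M. Hutchinson (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*
- Y. T. Lee, Z. Song, S. Vempala (2018). Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv preprint.
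- M. Lüscher (2010). Trivializing maps, the Wilson flow and the HMC algorithm. *Commun. Math. Phys.*
- R. Meyer, C. Musco, C. Musco, D. Woodruff (2021). Hutch++: optimal stochastic trace estimation. *SOSA*.
- F. Noé, S. Olsson, J. Köhler, H. Wu (2019). Boltzmann generators. *Science*.
- X. Peng, A. Gao (2024). Flow perturbation to accelerate unbiased sampling of Boltzmann distribution. arXiv:2407.10666.
- X. Peng, A. Gao (2026). Flow Perturbation++. arXiv:2601.21177.
- P. Sorrenson et al. (2024). Lifting architectural constraints of injective flows. *ICLR*.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- D. Weingarten, D. Petcher (1981). Monte Carlo integration for lattice gauge theories with fermions. *Phys. Lett. B*.

# Supplementary Materials

## OVERVIEW

- A.1: Flat norms and Proposition 4.1.
- A.2: Invariance and mixing (Theorem 4.2).
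- A.3: Regularity in time (Theorem 4.3).
- A.4: The integrator and the main result (Theorem 4.4).
- A.5: Lower bounds (Theorem 4.5).

## A THEORETICAL CLAIMS

Put $V(z)=|z|^2/2-\ell(z)$ and $N_i=v^TA_iv-\operatorname{tr}A_i$. The momentum equation in (2) becomes
$$\dot\rho=-\nabla V+N=-z+\nabla\ell+N .$$
Gaussian concentration gives $\mathbb E_\gamma e^{s(\ell-\mathbb E_\gamma\ell)}\le e^{s^2B^2/2}$ for real $s$. Hence
$$\|d\pi/d\gamma\|_{L^2(\gamma)}\le e^{B^2},\qquad\|d\gamma/d\pi\|_{L^2(\pi)}\le e^{B^2/2}. \tag{4}$$

We also use Markov's polynomial inequality: a polynomial $p$ of degree at most $k$ satisfies $\sup_I|p'|\le2k^2|I|^{-1}\sup_I|p|$ on every interval $I$.

### A.1 Flat Norms and Networks

**Lemma A.1.**

(a) *Contract tensors $F$ and $G$ along one or more indices, leaving each with a free index. The result has flat norm at most $\|F\|_\flat\|G\|_\flat$.*

(b) *Let $F$ have order 3 or 4 and all dimensions $D$. Let $F\cdot\xi$ be its contraction with $\xi\sim\gamma$ along one index. For $p\ge1$,*
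$$(\mathbb E\|F\cdot\xi\|_\flat^p)^{1/p}\le C\sqrt{p+\log D}\,\|F\|_\flat .$$

*Proof.* (a) Split the free indices into rows and columns. After transposing if necessary, $F$ has a row index and $G$ has a column index. The resulting matrix factors as $(F'\otimes I)(I\otimes G')$. Here $G'$ maps the column indices of $G$ to its remaining indices, and $F'$ maps the remaining indices of $F$ to its row indices. Both are flattenings.

(b) Each flattening of $F\cdot\xi$ has the form $\sum_i\xi_iF_i$ with $d_1\times d_2$ matrices $F_i$. Theorem 4.1.1 of Tropp (2015) states that its norm exceeds $t$ with probability at most $(d_1+d_2)e^{-t^2/(2s^2)}$, where
$$s^2=\max\Big\{\Big\|\sum_iF_iF_i^T\Big\|,\Big\|\sum_iF_i^TF_i\Big\|\Big\}.$$
Both terms are squared norms of flattenings of $F$. Take a union bound over the flattenings and integrate the tail. ∎

*Proof of Proposition 4.1.* Constants in this proof depend on $c$. To a map $\varphi$ associate the series
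$$m_\varphi(s)=\sum_{j\ge1}\sup\|\nabla^j\varphi\|_\flat\,\frac{s^j}{j!},$$
where the output index counts as a tensor index. Coordinatewise layers have diagonal derivative tensors. So every layer satisfies $m_\varphi(s)\le cs/(1-cs)$ coefficientwise.

The Faà di Bruno formula and Lemma A.1(a) give $m_{\varphi\circ\psi}\le m_\varphi\circ m_\psi$ coefficientwise. Composing at most $c$ such series yields $\|\nabla^jg\|_\flat\le C^jj!$.

By (A1), $\|J^{-1}\|\le2c$. Set $\alpha_j=\sup\|\nabla^jA\|_\flat/j!$ and differentiate $JA_i=\partial_iJ$ a total of $j$ times:
$$\alpha_j\le2c\Big[(j+1)(j+2)C^{j+2}+\sum_{l=1}^j(l+1)C^{l+1}\alpha_{j-l}\Big].$$
By induction, $\alpha_j\le C_1^{j+1}$ for a large enough $C_1$. This proves (A2). It also proves the first part of (A3), since $\|\nabla^jA\|_F\le\sqrt D\,\|\nabla^jA\|_\flat$.

Contracting an index of a tensor with the output index of $\nabla^lg$ multiplies its Frobenius norm by at most $\|\nabla^lg\|_\flat$. The same series argument therefore gives
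$$\|\nabla^j(U\circ g)\|_F\le K_0(1+|g(z)|)C^jj!.$$
Since $|g(z)|\le|g(0)|+C|z|$, the rest of (A3) follows. ∎

### A.2 Invariance and Mixing

*Proof of Theorem 4.2.*

**Invariance.** Equation (2) conserves
$$\mathcal H=U(g(z))+\tfrac12|\rho|^2+\tfrac12|v|^2.$$
By (1), (A2) and (A4), the function $U(g(z))-|z|^2/2$ is Lipschitz. So $\mathcal H$ has compact sublevel sets, and solutions exist for all times.

The density of $\mu$ is proportional to $e^{-\mathcal H}|\det J|$. Thus $X\cdot\nabla\log\mu=\operatorname{tr}A[\rho]$, while $\operatorname{div}X=-\operatorname{tr}A[\rho]$. Hence $\operatorname{div}(\mu X)=0$, and the flow preserves $\mu$.

**Spectral representation.** Norms and inner products of functions in this proof are in $L^2(\mu)$. The flow induces a unitary group with skew-adjoint generator $T=X\cdot\nabla$. The reflection $\rho\mapsto-\rho$ preserves $\mu$, reverses time and fixes functions of $z$. Therefore $P$ is self-adjoint. For $F=F(z)$,
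$$\langle F,PF\rangle=\int_0^\infty\Lambda e^{-\Lambda t}\langle F,e^{tT}F\rangle\,dt=\langle F,\Lambda^2(\Lambda^2-T^2)^{-1}F\rangle\ge0 .$$
So $\langle F,(I-P)F\rangle=\langle F,-T^2(\Lambda^2-T^2)^{-1}F\rangle$. The spectral theorem and Cauchy–Schwarz give, for every $H$ in the domain of $T$,
$$\langle F,TH\rangle^2\le\langle F,(I-P)F\rangle\,\big(\Lambda^2\|H\|^2+\|TH\|^2\big). \tag{5}$$

**Test function.** Let $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $\varphi\in C_c^\infty(\mathbb R^D)$, and take $H=\rho\cdot\nabla\varphi$. Both $H$ and $X\cdot\nabla H$ are square integrable, so $H$ is in the domain of $T$. We have $\|H\|=\|\nabla\varphi\|$ and
$$TH=\mathcal L\varphi+\big(\rho^T\nabla^2\varphi\,\rho-\Delta\varphi\big)+\big(v^TA[\nabla\varphi]v-\operatorname{tr}A[\nabla\varphi]\big).$$
Given $z$, the two brackets are independent and centered. A Gaussian quadratic form with matrix $M$ has variance at most $2\|M\|_F^2$, and $\|A[u]\|_F\le\Lambda|u|$. Therefore $\langle F,TH\rangle=\langle F,\mathcal L\varphi\rangle$ and
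$$\|TH\|^2\le\|\mathcal L\varphi\|^2+2\|\nabla^2\varphi\|^2+2\Lambda^2\|\nabla\varphi\|^2,$$
where the Hessian is measured in Frobenius norm.

Bochner's identity and one integration by parts give
$$\begin{aligned}\|\nabla^2\varphi\|^2-\|\mathcal L\varphi\|^2&=-\|\nabla\varphi\|^2+\mathbb E[\nabla\varphi^T\nabla^2\ell\,\nabla\varphi]\\&\le-\mathbb E[\nabla\ell^T\nabla^2\varphi\,\nabla\varphi]-\mathbb E[(\nabla\ell\cdot\nabla\varphi)\mathcal L\varphi]\\&\le B\|\nabla\varphi\|\big(\|\nabla^2\varphi\|+\|\mathcal L\varphi\|\big).\end{aligned}$$
Hence $\|\nabla^2\varphi\|\le\|\mathcal L\varphi\|+B\|\nabla\varphi\|$. The Poincaré inequality gives $\|\nabla\varphi\|^2\le C_P\|\mathcal L\varphi\|^2$. Substituting into (5),
$$\langle F,\mathcal L\varphi\rangle^2\le\langle F,(I-P)F\rangle\,\big(5+C_P(3\Lambda^2+4B^2)\big)\|\mathcal L\varphi\|^2 .$$

The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Section 3.2), and its kernel consists of the constants. The functions $\mathcal L\varphi$ are therefore dense among the centered functions in $L^2(\pi)$. For centered $F$, let $\mathcal L\varphi\to F$. ∎

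### A.3 Regularity in Time

In this subsection, $\|\cdot\|_2$ is the $L^2$ norm under the standard Gaussian on $\mathbb R^{3D}$, with Frobenius norms for tensor values. All functions are smooth, with derivatives of polynomial growth.

The adjoint of $\partial_x$ is $\partial_x^*=x-\partial_x$. The Hermite expansion gives the following standard facts for any block $x$ of the variables:

- $\|\sum_i\partial_{x_i}^*u_i\|_2^2\le\|u\|_2^2+\|\nabla_xu\|_2^2$.
- If $F$ has degree at most $d$ in $x$, then $\|\nabla_xF\|_2\le\sqrt d\,\|F\|_2$.
- Consequently, $\|\sum_i\partial_{x_i}^*u_i\|_2\le\sqrt{d+1}\,\|u\|_2$ if $u$ has degree at most $d$ in $x$.

**Lemma A.2.** *Let $F$ be vector valued and polynomial of degree at most $d$ in $(\rho,v)$. Then $TF=X\cdot\nabla F$ has degree at most $d+1$, and*
$$\|TF\|_2\le(d+1)^{3/2}\big[(4\Lambda+B+1)\|F\|_2+2\|\nabla_zF\|_2\big].$$

*Proof.* Write $a_r=\partial_{v_r}$, $b_i=\partial_{\rho_i}$ and $A_{irs}=(A_i)_{rs}$, and sum over repeated indices. Then
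$$T=\rho_i\partial_{z_i}-z_ib_i+(\partial_i\ell)b_i+A_{irs}\big[(v_rv_s-\delta_{rs})b_i-\rho_iv_sa_r\big].$$
The degree bound follows from this formula. Now substitute $x=\partial_x^*+\partial_x$ for each variable, noting that
$$v_rv_s-\delta_{rs}=a_r^*a_s^*+a_r^*a_s+a_s^*a_r+a_ra_s .$$
The terms $b_i\partial_{z_i}$, $a_s^*a_rb_i$ and $a_ra_sb_i$ cancel, which leaves
$$T=b_i^*\partial_{z_i}-\partial_{z_i}^*b_i+(\partial_i\ell)b_i+A_{irs}\big[a_r^*a_s^*b_i+a_r^*a_sb_i-b_i^*a_s^*a_r-b_i^*a_ra_s\big].$$

Each term in the bracket contains both a derivative and an adjoint. At fixed $z$, it therefore consists of gradients, followed by a flattening of $A(z)$, followed by adjoints of gradients. Its contribution is at most $\Lambda(d+1)^{3/2}\|F\|_2$.

The first three terms contribute at most $\sqrt{d+1}\,\|\nabla_zF\|_2$, $\sqrt d\,(\|F\|_2+\|\nabla_zF\|_2)$ and $B\sqrt d\,\|F\|_2$, respectively. ∎

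*Proof of Theorem 4.3.* Put $F_j=T^jX$, so that $y^{(j+1)}(t)=F_j(y(t))$. The degree of $F_j$ in $(\rho,v)$ is at most $j+2$. To iterate Lemma A.2, we control $\nabla_zF_j$ by interpolating with a crude bound on a much higher derivative.

**Crude bound.** The field $X$ is quadratic in $(\rho,v)$. So (A3) gives an absolute $C_1$ such that
$$\|\nabla^iX(y)\|_F\le Q(y)(C_1\Lambda)^ii!,\qquad Q(y)=C_1DK(1+|y|)^3 .$$
Set $m=k^2$ and $M=2C_1\Lambda(m+k)$. At a fixed $y$, define
$$[F]_r=\max_{i\le r}M^{-i}\|\nabla^iF(y)\|_F .$$
Then $[X]_{m+k}\le Q$. For $i<m+k$, Leibniz's rule gives
$$\|\nabla^iTF\|_F\le\sum_{l=0}^i\binom il\,Q(C_1\Lambda)^ll!\;M^{i-l+1}[F]_{i+1}\le2QM^{i+1}[F]_{i+1},$$
because $\binom il\,l!\,(C_1\Lambda/M)^l\le2^{-l}$. Thus $[TF]_r\le2QM[F]_{r+1}$ for $r<m+k$, and
$$\|\nabla^mF_j(y)\|_F\le M^m(2M)^kQ(y)^{k+1}\qquad(j\le k).$$

The Gaussian $L^{2k+2}$ norm of $Q$ is at most $CDK(D+k)^{3/2}$. Since $k\ge\lambda$, both this norm and $M$ are at most $e^{Ck}$. Hence $\|\nabla_z^mF_j\|_2\le M^me^{Ck^2}$, that is,
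$$\|\nabla_z^mF_j\|_2^{1/m}\le C\Lambda k^2. \tag{6}$$

**Interpolation.** Let $\mathcal N=\sum_i\partial_{z_i}^*\partial_{z_i}$, whose eigenvalues are the nonnegative integers. Then
$$\|\nabla_z^mF\|_2^2=\langle F,\mathcal N(\mathcal N-1)\cdots(\mathcal N-m+1)F\rangle .$$
Treating eigenvalues below and above $2m$ separately gives
$$\langle F,\mathcal N^mF\rangle\le(2m)^m\|F\|_2^2+2^m\|\nabla_z^mF\|_2^2 .$$
Hölder's inequality then yields
$$\|\nabla_zF\|_2^2=\langle F,\mathcal NF\rangle\le2m\|F\|_2^2+2\|F\|_2^{2-2/m}\|\nabla_z^mF\|_2^{2/m}.$$
Together with (6), this shows $\|\nabla_zF_j\|_2\le C\Lambda k^2\max\{1,\|F_j\|_2\}$ for $j\le k$.

**Iteration.** Since $B\le k$, Lemma A.2 now gives
$$\|F_{j+1}\|_2\le C\Lambda k^4\max\{1,\|F_j\|_2\}.$$
Also $\|F_0\|_2\le\|Q\|_2\le e^{C\lambda}$. Finally, stationarity and (4) give $\mathbb E|y^{(k+1)}(t)|=\mathbb E_\mu|F_k|\le e^{B^2}\|F_k\|_2$. ∎

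### A.4 Cost of Sampling

*Proof of Theorem 4.4.* Set
$$n=\big\lceil\big(5+C_P(3\Lambda^2+4B^2)\big)\lambda\big\rceil,\qquad\delta=\frac{\varepsilon}{10n},\qquad S=\frac{\log(1/\delta)}{\Lambda}.$$
Then $n=O(C_P\Lambda^2\lambda^2)$, $\log(1/\delta)=O(\lambda)$ and $S=O(\lambda/\Lambda)$.

Let $k=\lceil C_*\lambda^4\rceil$, where the absolute constant $C_*$ is chosen last. Let $\Gamma=C\Lambda k^4$ be the base in Theorem 4.3. We measure errors in the norm $|y|_*=|(\Lambda z,\rho,v)|$.

**Step 1: a reference chain.** Start from $\gamma$. In each iteration, apply $P$ and then a Metropolis step for $\pi$ with proposal $z+\eta\xi$. This chain is used only in the analysis.

Both kernels preserve $\pi$ and are contractions on $L^2(\pi)$. By (4), every intermediate law has a density of norm at most $e^{B^2/2}$ in $L^2(\pi)$. By Theorem 4.2, the final law is within total variation $e^{B^2/2-\lambda}\le\varepsilon/2$ of $\pi$.

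The rejection probability at $z$ is at most
$$\mathbb E|V(z+\eta\xi)-V(z)|\le\eta\sqrt D\,(|z|+B)+\eta^2D .$$
We can therefore choose $\eta=e^{-O(\lambda)}$ so that each iteration rejects with probability at most $\delta$.

**Step 2: good trajectories.** We claim that there are $R=e^{O(\lambda)}$, $r=e^{-O(\lambda)}\le1$ and $L=O(\Lambda\lambda^3)$, all independent of $k$, such that the following hold outside a set of initial states of $\mu$-measure at most $\delta^2e^{-B^2}$:

1. $|y(t)|\le R$ on $[0,S]$.
2. $\int_0^S|y^{(k+1)}|\,dt\le R\,\Gamma^k$.
3. For each $t\le S$, the field $X$ is $L$-Lipschitz in $|\cdot|_*$ on the ball of radius $r$ around $y(t)$.

By stationarity, $\mathbb E\sup_{t\le S}|y(t)|\le\mathbb E_\mu|y|+S\,\mathbb E_\mu|X|=e^{O(\lambda)}$. Properties 1 and 2 follow from this first-moment bound and from Theorem 4.3.

For property 3, we first bound $\nabla^2\ell$ on $|z|\le R$. For unit vectors $u,u'$, let $\psi(s)=u'\cdot\nabla\ell(z+su)$. Then $|\psi|\le B$. By (1) and (A3), $|\psi^{(j)}|\le e^{O(\lambda)}\Lambda^jj!$ on $[-1,1]$. A Taylor polynomial of degree $O(\lambda)$ therefore approximates $\psi$ within $1$ on $|s|\le1/(2\Lambda)$. Markov's polynomial inequality bounds its derivative at $0$, which is $\psi'(0)$. Hence
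$$\|\nabla^2\ell(z)\|\le C\Lambda(B+1)\lambda^2 .$$

Apart from $\nabla^2\ell$ and identity matrices, the blocks of $\nabla X$ are of two kinds:

- derivatives in $\rho$ or $v$, which are contractions of $A$ with $\rho$ or $v$;
- derivatives in $z$, which are contractions of $\nabla A$ with $\rho v^T$ or $vv^T-I$.

Under $\mu$, the vectors $\rho$ and $v$ are standard normal and independent of $z$. For $p\ge\lambda$, Lemma A.1(b) bounds the first kind by $C\Lambda\sqrt p$ in $L^p$. Applying it twice bounds the contraction with $\rho v^T$ by $C\Lambda^2p$.

The same bound holds for $vv^T-I$. Indeed, by Jensen's inequality we may replace $I$ by $v'v'^T$ for an independent copy $v'$. Then $vv^T-v'v'^T=\xi_+\xi_-^T+\xi_-\xi_+^T$, where $\xi_\pm=(v\pm v')/\sqrt2$ are independent standard normals.

So at a fixed time, outside probability $Ce^{-p}$, each of these blocks is at most $e$ times its $L^p$ bound. If $p=O(\lambda)$ and $|y|\le R$, it follows that $\nabla X$ has operator norm $O(\Lambda\lambda^3)$ with respect to $|\cdot|_*$.

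On the ball of radius $R+1$, the field $X$ and its first two derivatives are bounded by $e^{O(\lambda)}$. It therefore suffices to bound $\nabla X$ at $e^{O(\lambda)}$ equally spaced times and to take $r=e^{-O(\lambda)}$ small enough. A union bound, with $p$ a large multiple of $\lambda$, proves the claim.

**Step 3: the integrator.** Put $d=4k^2$. Place $d+1$ equally spaced nodes on $[0,2^{-k}]$, and assign the value $\hat y=y(0)$ to all of them. If $\tau\le2^{-k}$, return $y(0)$. Otherwise continue with
$$W_i=\min\{t_i,1/(4\Gamma)\},\qquad t_{i+1}=\min\{\tau,\;t_i+W_i/d\},\qquad h_i=t_{i+1}-t_i .$$
For large $C_*$ we have $2^{-k}\le1/(4\Gamma)$, so all gaps before $t_i$ are at most $W_i/d$. For $\tau\le S$, the number of nodes is $O(d(k+\Gamma S))=\lambda^{O(1)}$.

Let $I_i=[t_i-W_i,t_{i+1}]$. Every point of $I_i$ is within $W_i/d$ of a node $t_j\in I_i$ with $j\le i$. As in Ehlich and Zeller (1964), Markov's polynomial inequality gives, for every polynomial $p$ of degree below $k$,
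$$\sup_{I_i}|p|\le\max_j|p(t_j)|+\tfrac12\sup_{I_i}|p|,$$
where the maximum is over those nodes. By the Hahn–Banach theorem, there are weights on the same nodes with
$$\int_{t_i}^{t_{i+1}}p=\sum_jw_{ij}\,p(t_j)\quad(\deg p<k),\qquad\sum_j|w_{ij}|\le2h_i .$$
They solve a linear program of size $\lambda^{O(1)}$ that does not involve $f$, $g$ or $U$. The update is
$$\hat y_{i+1}=\hat y_i+\sum_jw_{ij}\,\hat X(\hat y_j),$$
where $\hat X$ evaluates (2) using (3) in place of $J^{-1}$. Each node costs $O(k)$ passes.

Consider a good trajectory, and use $|\cdot|_*$ throughout. By (3) and (A2), $|\hat X-X|_*\le e^{O(\lambda)}2^{-k}$ within distance $r$ of it. Since $|I_i|\le1/(2\Gamma)$, Taylor's formula and property 2 show that $\dot y$ is within
$$\Lambda|I_i|^{k-1}R\,\Gamma^k\le2\Lambda R\,\Gamma\,2^{-k}$$
of a polynomial of degree below $k$ on $I_i$. The initial nodes have error at most $e^{O(\lambda)}2^{-k}$. Let $\Delta=e^{O(\lambda)}k^42^{-k}$ bound all three quantities.

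Put $e_i=\max_{j\le i}|\hat y_j-y(t_j)|_*$. As long as $e_i\le r$, property 3 gives
$$e_{i+1}\le e_i+2h_i(Le_i+\Delta)+3h_i\Delta .$$
Therefore
$$e_i\le e^{2LS}(1+5S)\Delta\le e^{O(\lambda^4)}k^42^{-k}.$$
Choose $C_*$ so that this is at most $\min\{r,\eta\delta\}$. The condition $e_i\le r$ then holds throughout, by induction.

**Step 4: total variation.** Start one iteration of Algorithm 1 and one of the reference chain from the same point, drawn from any intermediate law of the reference chain. Use the same $\rho,v,\tau$. The outputs can be coupled to agree outside four events:

- $\tau>S$, which has probability $\delta$.
- The trajectory is not good. By Cauchy–Schwarz, this has probability at most $e^{B^2/2}(\delta^2e^{-B^2})^{1/2}=\delta$.
- The two Gaussian perturbations fail to couple. Their centers differ by at most $\eta\delta$, so this has probability at most $\delta$.
- The Metropolis step rejects, which has probability at most $\delta$.

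Telescoping over the $n$ iterations, the final laws differ by at most $4n\delta<\varepsilon/2$. With Step 1, the final $z$ is within total variation $\varepsilon$ of $\pi$, so $g(z)$ is within $\varepsilon$ of $q$.

The number of passes is $n\lambda^{O(1)}$, and each update adds $\lambda^{O(1)}$ vectors of length $3D$. ∎

### A.5 Lower Bounds

*Proof of Theorem 4.5.*

**Instances.** Take integers $1\le n\le m\le D/2$. We use coordinates $a\in\mathbb R^n$ and $b\in\mathbb R^m$, and let $g$ fix all other coordinates. Let $G_1,\dots,G_n$ be $m\times m$ matrices with independent standard normal entries, forming a tensor $G$. Put
$$\hat a=\frac a{\sqrt n},\qquad\hat b=\frac b{\sqrt m},\qquad\chi=e^{-\hat a\cdot\hat a-\hat b\cdot\hat b},\qquad M=\frac{c\chi}{\sqrt m}\sum_i\hat a_iG_i,$$
where $c>0$ is a small absolute constant. Define
$$g(a,b)=(a,e^Mb),\qquad f=g^{-1},\qquad U=\tfrac12|f|^2 .$$

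Let $\theta_i=\operatorname{tr}G_i/\sqrt{mn}$, so that $\theta\sim\mathcal N(0,I/n)$. Call $G$ *admissible* if
$$\sup_{|u|=1}\Big\|\sum_iu_iG_i\Big\|\le C_1\sqrt m\qquad\text{and}\qquad|\theta|\le C_2 .$$
A union bound over nets of the three unit spheres shows that the first condition fails with probability at most $e^{-m}$, for an absolute $C_1$. We choose $c$ depending only on $C_1$, and fix $C_2\ge2$ later.

**Verifying the assumptions.** Let $G$ be admissible, and put $\hat z=(\hat a,\hat b)$ and $\hat g(\hat z)=e^M\hat b$. On the complex tube $|\operatorname{Im}\hat z|\le1$, the function $\hat g-\hat b$ is holomorphic and has norm at most $Cc$. For small $c$, Cauchy's estimates give $\|\partial_{\hat b}\hat g-I\|\le1/2$ on the tube of half this width. So $g$ is a diffeomorphism, and (A1) holds.

Cauchy's estimates also bound the $j$-th derivative of $(\partial_{\hat b}\hat g)^{-1}\nabla^2\hat g$ by $C^{j+1}j!$ as a multilinear form on unit vectors. The output index of $A$ lies in the $b$ block. Consider a block of $\nabla^jA$ with $\alpha$ input indices in $a$ and $\beta$ in $b$. By scaling, its multilinear norm is at most
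$$C^{j+1}j!\,\sqrt m\;n^{-\alpha/2}m^{-\beta/2}.$$

A tensor of Frobenius norm one and dimensions $d_1,\dots,d_s$ is a sum of rank-one tensors of total norm at most $(\prod_id_i/\max_id_i)^{1/2}$. To see this, split it into fibers along its largest dimension. Apply this to the test tensors on both sides of a flattening. The product of all dimensions is $n^\alpha m^{\beta+1}$. The largest dimension is $m$ on the side containing the output, and at least $n$ on the other side. Summing over the $2^{j+2}$ blocks gives
$$\|\nabla^jA\|_\flat\le C^{j+1}j!\sqrt{m/n}.$$
Since $U\circ g=|z|^2/2$, assumptions (A2) and (A3) hold with $\Lambda=C\sqrt{m/n}$ and $K=CD$.

The $b$ block of $J$ equals $e^M(I-2M\hat b\hat b^T)$. Therefore
$$\ell=\log\det J=c\chi\,\theta\cdot a+\ell_1,\qquad\ell_1=\log(1-2\hat b^TM\hat b). \tag{7}$$
The first term is $C|\theta|$-Lipschitz in $z$, and $\ell_1$ is $Cn^{-1/2}$-Lipschitz. This proves (A4).

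**Simulating passes.** A *product* is a contraction of $G$ with two vectors. Truncating the exponential series after $O(\kappa)$ terms approximates $\hat g$ within $2^{-C\kappa}$ on the tube, for any prescribed $C$. By Cauchy's estimates, it also approximates the derivatives. Automatic differentiation of the truncated formula thus answers any pass of $g$ with $O(\kappa)$ products.

The inverse is the limit of the iteration $b\leftarrow x_b-(e^M-I)b$, which contracts by a factor $1/2$. Products with $J_f$ and $J_f^T$ follow from a Neumann series in the $b$ block, and $\nabla U=J_f^Tf$. So $O(\kappa^2)$ products answer any pass within $2^{-\kappa}$.

We answer by these formulas for every $G$, admissible or not, and stop the algorithm when its budget is exhausted. It remains to show that $N=\Omega(m)$ products are needed.

**What products reveal.** Fix a unit vector $u\in\mathbb R^n$, and let
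$$\zeta=\langle G,u\otimes I\rangle/\sqrt m\sim\mathcal N(0,1).$$
Products are adaptively chosen linear measurements of $G$. Given the algorithm's coins and all answers, the component of $G$ orthogonal to these measurements is still standard normal. This follows by conditioning on one answer at a time.

Each product uses a vector in at least one of the two matrix indices. Select one such vector per product, and let $\Pi$ project onto their orthogonal complement. Then $u\otimes\Pi$ is orthogonal to every measurement, and $\operatorname{rank}\Pi\ge m-N$. So $\zeta$ is conditionally normal, with mean $\zeta_0$ and variance $s^2$ satisfying
$$s^2\ge1-N/m,\qquad\mathbb E\zeta_0^2=1-\mathbb Es^2\le N/m. \tag{8}$$

**Part 1.** Take $n=1$ and $m=\lfloor\min\{\Lambda^2/C^2,D/2\}\rfloor$, so that $\zeta=\theta$ for $u=1$. By enlarging $C_0$, we may assume that $m$ is large.

For admissible $G$, the function $\ell$ is uniformly bounded. Under $\gamma$, we have $|\hat b|^2\to1$ in probability as $m\to\infty$. Also $\ell_1\to0$ in probability, because
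$$\mathbb E_b(b^TG_1b)^2\le(\operatorname{tr}G_1)^2+2\|G_1\|_F^2\le Cm^2 .$$
By (7), uniformly over admissible $G$,
$$\mathbb E_\pi\operatorname{sign}a=\Psi(\theta)+o(1),\qquad\Psi(\theta)=\frac{\mathbb E[\operatorname{sign}(a)\exp(c\theta ae^{-1-a^2})]}{\mathbb E[\exp(c\theta ae^{-1-a^2})]},$$
where $a$ is standard normal in the definition of $\Psi$. The coordinate $a$ has the same law under $q$, since $g$ fixes it.

The function $\Psi$ has the sign of $\theta$. So $c_1=\mathbb E|\Psi(\theta)|$ is positive, and it does not depend on $C_2$. If the algorithm is correct, the first coordinate $a_{\rm out}$ of its output satisfies
$$\mathbb E[\operatorname{sign}\theta\,\operatorname{sign}a_{\rm out}]\ge c_1-2\Pr(G\text{ not admissible})-2\varepsilon_0-o(1)\ge c_1/2,$$
for large $C_2$ and $m$ and small $\varepsilon_0$.

On the other hand, the conditional mean of $\operatorname{sign}\theta$ has absolute value at most $|\zeta_0|/s$. If $N<m$, then (8) bounds the same correlation by $\sqrt{N/(m-N)}$. Hence $N=\Omega(m)$.

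**Part 2.** Take $n=m=\lfloor D/2\rfloor$. Then $\Lambda$ is an absolute constant, and $G$ is admissible with probability $1-o(1)$.

Given $z,z'$, put $w=c(\chi(z)a-\chi(z')a')$ and $u=w/|w|$. These do not depend on $G$. By (7),
$$\ell(z)-\ell(z')=\frac{|w|}{\sqrt m}\,\zeta+\ell_1(z)-\ell_1(z').$$
Here $|w|/\sqrt m\to\sqrt2\,ce^{-2}$ in probability. For admissible $G$, the last difference tends to zero in probability, because $\ell_1$ is $O(m^{-1/2})$-Lipschitz.

If $N\le m/2$, then $\zeta$ has conditional variance at least $1/2$ by (8). Any estimate is therefore within $\varepsilon_0$ of $\ell(z)-\ell(z')$ with probability at most $C\varepsilon_0/c+o(1)$. This is below $1/2$ for small $\varepsilon_0$ and large $D$. So the success probability is below $2/3$ for some admissible $G$. ∎
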